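\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}

\title{Limits of Picking and Ordinal Algorithms\\ for Fair Division with Soft Conflicts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yoneda \& Yoneda (2026) showed that, for a constant number $n\ge3$ of agents with additive valuations and a conflict graph $G=(M,E)$ on the goods, some allocation that is envy-free up to one good (EF1) violates at most $|E|/n+O(|E|^{1-1/(2n-2)})$ conflicts. Their algorithm is a strategy in a game where a player selects $n$ goods at a time and an adversary distributes them.

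We determine the optimal exponent of this game for every constant $n\ge6$. The adversary can force $|E|/n+\Omega(|E|^{1-1/(n-1)})$ violations, and a new strategy matches this error term up to a factor $O(\log^2|E|)$, and up to a constant factor on dense graphs. For constant $n\ge8$, we construct instances with error term $\Omega(|E|^{1-1/(n-3)})$ for \emph{every} procedure in which all agents repeatedly pick in turn from sets of $n$ goods, even if the sets and orders are chosen with full knowledge of the valuations. We also show that an EF1 algorithm that sees only the agents' rankings must, for all large $n$, violate a fraction of the conflicts that does not decrease with $n$, even on graphs of bounded degree.
\end{abstract}

\section{Introduction}

Two of the most practical ways to divide indivisible goods are to collect a ranking from each agent and to let the agents choose in turns. Neither can remove envy completely. Both suffice, under additive valuations, for \emph{envy-freeness up to one good (EF1)} \cite{LMMS04,Bud11}, which asks that any envy toward a bundle disappear once a suitable good is taken out of it.

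It is less clear what these methods can do when the goods interact with each other, as in the following situation.

\begin{description}
\item[\textbf{Assigning trainees to teams.}] A company distributes $m$ trainees among $n$ managers, who judge the trainees differently. Some pairs of trainees work badly together. The company may ask for rankings, or it may present the trainees in batches and let the managers choose. It wants an EF1 outcome in which few bad pairs share a team.
\end{description}

This is fair division with \emph{soft conflicts}, introduced by Yoneda \& Yoneda (2026) \cite{YY26}. The bad pairs are the edges of a graph $G=(M,E)$, and an edge is \emph{violated} if one agent receives both of its ends.

\paragraph{The baseline.}
On a star, EF1 can force $|E|/n$ violations, and it is conjectured in \cite{YY26} that no instance forces more. We call the number of violations minus $|E|/n$ the \emph{excess}. That paper approaches the conjecture by two methods.
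\begin{enumerate}
\item For identical valuations, a variant of round-robin has excess at most $0$. It reads only the ranking of the goods.
\item For general additive valuations and constant $n\ge3$, the excess $O(|E|^{1-1/(2n-2)})$ is obtained through a game. In each round a player selects $n$ goods, and the agents pick from them according to the algorithm of Biswas \& Barman (2018) \cite{BB18}. The picks are treated as the move of an adversary.
\end{enumerate}
We ask how far each method can be taken.

\paragraph{Our contributions.}
All valuations in this paper are additive and nonnegative. We prove the following.
\begin{enumerate}
\item \textbf{Ordinal algorithms.} There are absolute constants $c>0$ and $\Delta$ such that, for all large $n$, every algorithm that guarantees EF1 from rankings alone violates $c|E|$ edges on some instances of maximum degree at most $\Delta$ (Theorem~\ref{thm:ordinal}). The factor $1/n$ is thus lost entirely once rankings differ, although on the same instances an algorithm that sees the values can avoid every violation. If only envy-freeness up to $k$ goods is required, for a constant $k\ge2$, the lower bound is $\Omega(|E|/(n^{1-1/k}\log^{1/k}n))$.

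\item \textbf{The exponent of the game.} For every constant $n\ge6$, the adversary can force excess $\Omega(|E|^{1-1/(n-1)})$ (Theorem~\ref{thm:game}). For every constant $n\ge3$, the player can guarantee excess $O(|E|^{1-1/(n-1)}\log^2|E|)$ (Theorem~\ref{thm:upper}). So for $n\ge6$, the saving $1/(2n-2)$ in the exponent can be doubled within the game, and no more. In terms of the number of goods, the worst-case excess for $n\ge6$ is $\Theta(m^{2-2/(n-1)})$.

\item \textbf{All picking procedures.} One might hope that the loss comes from treating the agents as adversaries. Most of it does not. For every constant $n\ge8$, we give a graph and valuations on which the excess is $\Omega(|E|^{1-1/(n-3)})$ for every choice of the sets of $n$ goods, the picking orders, and the tie-breaking (Theorem~\ref{thm:picking}).

The idea is to take the goods to be points of a lattice, valued so that each round of picking produces strictly more welfare than an equal split would. These small gains accumulate and move the centers of the bundles apart. If similar goods are more likely to conflict, bundles with different centers contain too many edges.
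\end{enumerate}

These are lower bounds for classes of algorithms. They show that neither method can establish the conjecture of \cite{YY26}, but they do not refute the conjecture.

\paragraph{Positioning and related works.}
Three lines of work are relevant.
\begin{enumerate}
\item For soft conflicts, the closest work is \cite{YY26}, whose revised version calls the second method the \emph{geometric balancer}. The game, the profile vectors, and the closest-points lemma used below are theirs. We know of no earlier lower bound on the excess of that method. Hard conflicts, where no violation is allowed, are studied in \cite{HH22,IMY25,MS26}, among others.

\item Being EF1 for all valuations consistent with given rankings is known as SD-EF1. Two-agent examples show that it can be incompatible with additional constraints \cite{BELS25,CES24a,CES24b}. For a \emph{common} ranking, Haviv (2026) \cite{Hav26} proved that $n\ge3\Delta-1$ agents suffice for an SD-EF1 allocation without violations on graphs of maximum degree $\Delta$. Theorem~\ref{thm:ordinal} shows that for different rankings no bound on $n$ in terms of $\Delta$ suffices, even if a small constant fraction of the edges may be violated.

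\item We use several standard tools. Our hard graph for the game is a random dot product graph \cite{YS07}. The valuations in Theorem~\ref{thm:picking} come from a Gale diagram of a polygon (see \cite{Zie95}). Our strategy follows Blackwell's idea \cite{Bla56} of keeping each increment nearly orthogonal to an accumulated vector.
\end{enumerate}

\section{Preliminaries}

\paragraph{Fair division of indivisible goods.}
There are agents $N=[n]=\{1,\dots,n\}$ and a set $M$ of $m$ goods. Agent $i$ has a value $v_i(g)\ge0$ for each good, and $v_i(S)=\sum_{g\in S}v_i(g)$. An \emph{allocation} $\mathcal A=(A_1,\dots,A_n)$ is a partition of $M$ into $n$ possibly empty \emph{bundles}. A \emph{partial} allocation may leave goods unassigned.

\begin{definition}
An allocation is \emph{EF$k$} if for all $i,j\in N$ there is a set $F\subseteq A_j$ with $|F|\le k$ and $v_i(A_i)\ge v_i(A_j\setminus F)$.
\end{definition}

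\paragraph{Conflicts.}
Let $W$ be the adjacency matrix of the simple graph $G=(M,E)$. In the \emph{weighted} version, $W$ is any symmetric matrix with zero diagonal and entries in $[0,1]$. In both cases the excess of an allocation is
\[
\exc(\mathcal A)=\sum_{i\in N}\ \sum_{\{g,h\}\subseteq A_i}W_{gh}-\frac1n\sum_{\{g,h\}\subseteq M}W_{gh}.
\]

\paragraph{Ordinal algorithms.}
An algorithm, possibly randomized, is \emph{ordinal} if its input consists only of $G$ and each agent's ranking of the goods. It \emph{guarantees EF$k$} if, for all valuations that induce these rankings, its output is EF$k$ with probability $1$. All our rankings are strict. A \emph{prefix} of agent $i$ is the set of her $t$ best goods, for some $t$.

\paragraph{The game.}
The game of \cite{YY26} is played on $G$, where $n$ divides $m$, and lasts $m/n$ rounds. In each round, the player names $n$ unassigned goods. The adversary may permute the bundles among the agents, and then adds one of the named goods to each bundle. We write $\val(G)$, or $\val(W)$, for the least final excess that the player can guarantee.

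\paragraph{Picking procedures.}
A \emph{picking procedure} also has $m/n$ rounds. In each round it selects $n$ unassigned goods and an order of all $n$ agents. In this order, each agent takes one of the remaining selected goods that she values most. After any round, the bundles may be permuted in any way that does not decrease $\sum_iv_i(A_i)$. All choices, including tie-breaking, may depend on the whole instance.

Round-robin is a picking procedure. So is the algorithm of \cite{BB18} with categories of size $n$, which eliminates envy cycles and then orders the agents topologically in the envy graph. Its output is EF1 even when the categories are chosen adaptively \cite{BB18,YY26}. Hence an EF1 allocation with excess at most $\val(G)$ always exists.

\paragraph{Notation.}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, applied entrywise to matrices. In Section~\ref{sec:ordinal}, hidden constants depend only on $k$. From Section~\ref{sec:lower} on, $n$ is a constant and hidden constants depend only on $n$.

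\section{Basic Facts}

We begin with three short propositions. The first shows that the game cannot attain the baseline exactly for any $n\ge3$.

\begin{proposition}\label{prop:cycle}
For every $n\ge3$, there is a graph on $2n$ goods with $\val(G)>0$.
\end{proposition}

\begin{proof}
Take a cycle of length $n+2$ and $n-2$ isolated goods. Each of the player's two sets contains at least two vertices of the cycle. Hence two disjoint edges of the cycle run between the sets. The adversary violates both in the second round, and $2>(n+2)/n$.
\end{proof}

The second is the standard counting condition for ordinal fairness; see, e.g., \cite{CES24a} for $k=1$.

\begin{proposition}\label{prop:prefix}
If an ordinal algorithm guarantees EF$k$, then with probability $1$ its output satisfies
\begin{equation}\label{eq:prefix}
|A_j\cap P|\le|A_i\cap P|+k\qquad\text{for all $i,j\in N$ and every prefix $P$ of agent $i$.}
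\end{equation}
\end{proposition}

\begin{proof}
Suppose that an allocation fails \eqref{eq:prefix} for $i,j,P$. Let $v_i$ be the indicator of $P$ plus positive perturbations that decrease strictly along the ranking of $i$ and sum to less than $1$. This valuation induces her ranking. For every $F$ with $|F|\le k$, we have $v_i(A_i)<|A_i\cap P|+1\le v_i(A_j\setminus F)$. So this allocation must have probability $0$.
\end{proof}

The third expresses the excess as a quadratic form. Given a partial allocation, let $X$ be the $m\times n$ matrix whose row $x_g$ is $e_i-\frac1n\mathbf 1$ if $g\in A_i$, and $0$ if $g$ is unassigned. Here $e_i$ is the $i$-th unit vector. Every row has sum $0$ and norm at most $1$.

\begin{proposition}\label{prop:quadratic}
Every allocation satisfies $\exc(\mathcal A)=\sum_{\{g,h\}}W_{gh}\langle x_g,x_h\rangle=\frac12\langle X,WX\rangle$.
\end{proposition}

\begin{proof}
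The product $\langle x_g,x_h\rangle$ equals $1-\frac1n$ if $g$ and $h$ share a bundle, and $-\frac1n$ otherwise.
\end{proof}

\section{Ordinal Algorithms}\label{sec:ordinal}

This section shows that rankings alone cannot bring the number of violations near $|E|/n$. Fix $k\ge1$, let $n$ be large in terms of $k$, and put
\[
b=3kn,\qquad r=\left\lfloor\frac n{12k}\right\rfloor,\qquad
\beta=\begin{cases}1&\text{if }k=1,\\ n^{1-1/k}(\log n)^{1/k}&\text{if }k\ge2.\end{cases}
\]

\subsection{Shortlists}

The goods will have $b$ types, and each agent $i$ will have a \emph{shortlist} $S_i$ of favorite types. We need the shortlists to be small but hard to avoid. For $k=1$, the next lemma is the usual random construction of a sparse bipartite expander.

\begin{lemma}\label{lem:shortlist}
There are sets $S_1,\dots,S_n\subseteq[b]$ with $\sum_i|S_i|=O(n\beta)$ and the following property. For any $r$ disjoint $k$-element subsets of $[b]$, fewer than $r$ of the sets $S_i$ contain none of them.
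\end{lemma}

\begin{proof}
Define $\theta>0$ by $\theta^kr^2=n+b+(k-1)r\ln b$. Then $\theta=O(\beta/n)$, so $\theta\le1$ for large $n$. Put each type into each $S_i$ independently with probability $\theta$.

A family of $r$ disjoint $k$-sets is specified by the set of their minima and by $k-1$ further elements for each minimum. So there are at most $2^bb^{(k-1)r}$ families. For a fixed family and a fixed set of $r$ agents, the probability that none of their shortlists contains a member of the family is $(1-\theta^k)^{r^2}\le\exp(-\theta^kr^2)$. The property therefore fails with probability at most
\[
2^n\cdot2^bb^{(k-1)r}\exp(-\theta^kr^2)=(2/\mathrm e)^{n+b}<\tfrac12.
\]
By Markov's inequality, $\sum_i|S_i|\le2\theta bn=O(n\beta)$ with probability at least $\frac12$. Some outcome meets both requirements.
\end{proof}

\subsection{The Instance}

The goods are arranged in \emph{tiers} $T_0,T_1,T_2,\dots$. Tier $T_0$ has $\lfloor n/2\rfloor$ goods. Each later tier has one good of each type in $[b]$. Every agent prefers earlier tiers to later ones. Within each tier $T_t$ with $t\ge1$, agent $i$ ranks the goods with types in $S_i$ first. The rankings are otherwise arbitrary.

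The role of $T_0$ is to keep many agents behind many others at the end of every tier. An agent who is behind then has a strong claim on her shortlist.

\begin{lemma}\label{lem:tier}
In every allocation satisfying \eqref{eq:prefix} and every tier $T_t$ with $t\ge1$, at least $r$ agents receive a good whose type is on their own shortlist.
\end{lemma}

\begin{proof}
Let $c_i(t)=|A_i\cap(T_0\cup\dots\cup T_t)|$. The average of these integers is $\mu_t=3kt+\lfloor n/2\rfloor/n$, whose fractional part lies in $[\frac13,\frac12]$. The set $T_0\cup\dots\cup T_t$ is a prefix of every agent, so any two of the $c_i(t)$ differ by at most $k$. Therefore
\begin{equation}\label{eq:deviation}
\tfrac13\le|c_i(t)-\mu_t|\le k\qquad\text{for all $i\in N$ and $t\ge0$.}
\end{equation}

Fix $t\ge1$. By \eqref{eq:deviation}, every agent receives at least $3k-2k=k$ goods of $T_t$. Call agent $i$ \emph{rich} if $c_i(t-1)>\mu_{t-1}$, and \emph{poor} otherwise. The deviations from $\mu_{t-1}$ sum to $0$, and their absolute values sum to at least $n/3$. Each class thus has total absolute deviation at least $n/6$, and so contains at least $n/(6k)\ge2r$ agents.

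Choose $r$ rich agents and, for each of them, $k$ of her goods in $T_t$. Their types form $r$ disjoint $k$-sets. By Lemma~\ref{lem:shortlist}, at least $r$ poor agents $i$ have a shortlist that contains the $k$-set of some rich agent $j$. For such a pair, let $P$ consist of $T_0\cup\dots\cup T_{t-1}$ and the goods of $T_t$ with types in $S_i$. This is a prefix of $i$, and
\[
|A_j\cap P|\ge c_j(t-1)+k\ge c_i(t-1)+1+k.
\]
By \eqref{eq:prefix}, $|A_i\cap P|\ge c_i(t-1)+1$. So $i$ receives a good of $T_t$ whose type is in $S_i$.
\end{proof}

The same agents thus receive the same few types again and again. It remains to make goods of equal type conflict.

\begin{theorem}\label{thm:ordinal}
For every constant $k\ge1$ and all sufficiently large $n$, there are rankings and conflict graphs with arbitrarily many edges such that:
\begin{enumerate}
\item every component of the graph is a clique with $O(\beta)$ vertices;
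\item every ordinal algorithm that guarantees EF$k$ violates $\Omega(|E|/\beta)$ edges with probability $1$;
\item for all additive valuations, some EF1 allocation has no violation.
\end{enumerate}
In particular, for $k=1$ the degree bound and the violated fraction are absolute constants.
\end{theorem}

\begin{proof}
Let $\sigma=\sum_i|S_i|$ and $\lambda=\lceil2\sigma/r\rceil+1=O(\beta)$. After $T_0$, take any number of \emph{batches} of $\lambda$ consecutive tiers. Two goods conflict if they have the same type and lie in the same batch. The goods of $T_0$ are isolated. This gives the first claim.

For the second claim, by Proposition~\ref{prop:prefix} it suffices to consider an allocation satisfying \eqref{eq:prefix}. Fix a batch. For each of the $\sigma$ pairs $(i,a)$ with $a\in S_i$, let $y_{i,a}$ be the number of goods of type $a$ that agent $i$ receives in this batch. By Lemma~\ref{lem:tier}, the sum $y$ of these numbers is at least $r\lambda\ge2\sigma$. By the Cauchy--Schwarz inequality, the number of violations in the batch is at least
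\[
\sum_{(i,a)}\binom{y_{i,a}}2\ge\frac{y^2}{2\sigma}-\frac y2\ge\frac{y^2}{4\sigma}\ge\frac{r^2\lambda^2}{4\sigma}.
\]
The batch has at most $b\lambda^2/2$ edges. So in every batch, the violated fraction is at least $r^2/(2b\sigma)=\Omega(1/\beta)$.

For the third claim, Biswas \& Barman \cite{BB18} proved that for every partition of the goods into categories, some EF1 allocation gives each agent at most $\lceil|C|/n\rceil$ goods of each category $C$. Take the components as categories. Since $\beta=o(n)$, each has at most $n$ goods when $n$ is large.
\end{proof}

\section{The Game and Picking Procedures}\label{sec:lower}

We now turn to the second method, with $n$ constant. One construction gives the lower bounds for both the game and picking procedures; only its dimension $d$ changes.

\subsection{Goods on a Lattice}

Let $1\le d\le n-1$, let $m$ be a multiple of $n$, and put $\ell=\lfloor m^{1/d}\rfloor$. The goods are any $m$ distinct points of $\{0,\dots,\ell\}^d$. For $g\in\mathbb Z^d$, define $u(g)\in\mathbb Z^n$ by the polynomial identity
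\[
\sum_{i=1}^nu_i(g)\,t^{i-1}=(1-t)^{n-d}\sum_{a=1}^dg_a\,t^{a-1}.
\]
The map $u$ is linear and injective. Moreover,
\begin{equation}\label{eq:u}
\sum_{i=1}^nu_i(g)=0\qquad\text{and}\qquad|u_i(g)|\le2^n\|g\|_\infty,
\end{equation}
where the equality follows by setting $t=1$. The \emph{lattice valuations} are $v_i(g)=2^n\ell+u_i(g)$ for $g\in M$. They are nonnegative by \eqref{eq:u}.

\begin{lemma}\label{lem:signs}
If $d\le n-3$ and $g\ne h$, then $u(g)-u(h)$ has at least two positive coordinates.
\end{lemma}

\begin{proof}
This vector lists the coefficients of a nonzero polynomial that has $t=1$ as a root of multiplicity at least $3$. By Descartes' rule of signs, the number of sign changes among the nonzero coefficients is at least the number of positive roots, counted with multiplicity. A sequence with three sign changes has at least two positive entries.
\end{proof}

\subsection{Key Idea: Drift}

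Define the \emph{drift} of a partial allocation by
\[
D(\mathcal A)=\sum_{i\in N}\sum_{g\in A_i}u_i(g).
\]
Under the lattice valuations, this is the amount by which the total value exceeds that of splitting every assigned good equally. We first show that the drift can be forced upward in every round.

\begin{lemma}\label{lem:adversary}
For $d\le n-1$, the adversary can ensure $D(\mathcal A)\ge m/n$ at the end of the game, without permuting bundles.
\end{lemma}

\begin{proof}
Consider the $n!$ ways to distribute the goods of one round. Each changes the drift by an integer, and by \eqref{eq:u} the average change is $0$. It suffices to show that the changes are not all equal, since one of them is then at least $1$.

Let $g\ne h$ be two goods of the round. The vector $w=u(g)-u(h)$ is nonzero and has sum $0$, so $w_i\ne w_j$ for some $i,j$. Take a distribution that gives $g$ to $i$ and $h$ to $j$. Exchanging these two goods changes the drift by $w_j-w_i\ne0$.
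\end{proof}

At the cost of two dimensions, the agents produce the drift themselves.

\begin{lemma}\label{lem:picking}
For $d\le n-3$ and the lattice valuations, every outcome of every picking procedure has $D(\mathcal A)\ge m/n$.
\end{lemma}

\begin{proof}
The total value $\sum_iv_i(A_i)$ equals $D(\mathcal A)$ plus $2^n\ell$ times the number of assigned goods. So the permitted permutations of bundles do not decrease the drift.

Consider one round, and let $g^{(i)}$ be the good taken by agent $i$. Let $j$ be the last agent, let $h=g^{(j)}$, and let $h'$ be the good taken just before $h$. Put $w=u(h')-u(h)$. Both $h$ and $h'$ are available when any agent $i\ne j$ picks, so
\[
u_i(g^{(i)})\ge\max\{u_i(h),u_i(h')\}=u_i(h)+\max\{0,w_i\}.
\]
Summing over $i\ne j$, adding $u_j(h)$, and using \eqref{eq:u}, we get
\[
\sum_{i\in N}u_i(g^{(i)})\ge\sum_{i\ne j}\max\{0,w_i\}.
\]
By Lemma~\ref{lem:signs}, $w_i$ is a positive integer for some $i\ne j$. So each round increases the drift by at least $1$.
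\end{proof}

Next we choose the conflicts so that drift is costly in every allocation.

\begin{lemma}\label{lem:graph}
There is a constant $c>0$, depending only on $n$, such that the following hold for all sufficiently large $m$.
\begin{enumerate}
\item There are weights in $[\frac14,\frac34]$ on all pairs of goods under which every allocation satisfies $\exc(\mathcal A)\ge c\,D(\mathcal A)^2m^{-2/d}-m/2$.
\item There is a simple graph with $\Theta(m^2)$ edges on which every allocation satisfies $\exc(\mathcal A)\ge c\,D(\mathcal A)^2m^{-2/d}-O(m^{3/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be the $m\times n$ matrix with rows $u(g)$. Put $\kappa=n4^n\ell^2$, so that $\|u(g)\|^2\le\kappa$ for all goods. The matrix
\[
K=\frac12\mathbf 1\mathbf 1^{\top}+\frac1{4\kappa}UU^{\top}
\]
has all entries in $[\frac14,\frac34]$. Use its off-diagonal entries as weights. By Proposition~\ref{prop:quadratic},
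\[
\exc(\mathcal A)=\frac12\langle X,KX\rangle-\frac12\sum_gK_{gg}\|x_g\|^2\ge\frac{\|U^{\top}X\|^2}{8\kappa}-\frac m2.
\]
By \eqref{eq:u}, the $n\times n$ matrix $U^{\top}X$ has trace $\sum_g\langle u(g),x_g\rangle=D(\mathcal A)$. Hence $\|U^{\top}X\|^2\ge D(\mathcal A)^2/n$. Since $\ell\le m^{1/d}$, the first claim holds with $c=1/(8n^24^n)$.

For the second claim, make each pair $\{g,h\}$ an edge independently with probability $K_{gh}$. The excess of a fixed allocation is a sum of $\binom m2$ independent variables, each confined to an interval of length at most $1$. Its mean is the weighted excess above. By Hoeffding's inequality \cite{Hoe63}, such a sum falls more than $s$ below its mean with probability at most $\exp(-2s^2/\binom m2)\le\exp(-4s^2/m^2)$. For $s=m^{3/2}\sqrt{\ln n}$, this is $n^{-4m}$. The same bound applies to $|E|$, whose mean is at least $\frac14\binom m2$. There are $n^m$ allocations and $(n^m+1)n^{-4m}<1$, so some graph avoids all these deviations.
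\end{proof}

\subsection{The Lower Bounds}

When $D(\mathcal A)\ge m/n$, the main term in Lemma~\ref{lem:graph} is $\Omega(m^{2-2/d})$. It dominates $m^{3/2}$ if $d\ge5$, and it dominates $m$ if $d\ge3$.

\begin{theorem}\label{thm:game}
For every constant $n\ge6$ and every sufficiently large multiple $m$ of $n$, there is a graph on $m$ goods with $|E|=\Theta(m^2)$ and
\[
\val(G)=\Omega\bigl(m^{2-2/(n-1)}\bigr)=\Omega\bigl(|E|^{1-1/(n-1)}\bigr).
\]
In the weighted version, the bound $\Omega(m^{2-2/(n-1)})$ holds for every constant $n\ge4$.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:adversary} and~\ref{lem:graph} with $d=n-1$.
\end{proof}

Actual agents can play the role of this adversary. Fix a deterministic player who sees only the graph and the current bundles, as in \cite{YY26}, and let $\mathcal A$ be the outcome against the adversary. Let agent $i$ value the goods of $A_i$ at $1$ and all others at $0$. When the algorithm of \cite{BB18} is run with this player, no envy ever arises, and in each round every agent takes the only named good that she values. The same play is thus reproduced.

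The next theorem uses one profile of valuations, fixed in advance and known to the procedure.

\begin{theorem}\label{thm:picking}
For every constant $n\ge8$ and every sufficiently large multiple $m$ of $n$, there are additive valuations and a graph on $m$ goods with $|E|=\Theta(m^2)$ such that every outcome of every picking procedure has
\[
|E|/n+\Omega\bigl(|E|^{1-1/(n-3)}\bigr)
\]
violations. In the weighted version, excess $\Omega(m^{2-2/(n-3)})$ can be forced for every constant $n\ge6$.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:picking} and~\ref{lem:graph} with $d=n-3$.
\end{proof}

A small repair at the end does not help. Moving one good changes the drift by $O(m^{1/d})$, so both bounds survive if $o(m^{1-1/d})$ goods are afterwards reassigned arbitrarily.

\section{A Matching Strategy}

In this section we show that the exponent in Theorem~\ref{thm:game} is attained. Let $n\ge3$ be a constant and put $\gamma=1/(n-1)\le\frac12$. Permuting bundles does not affect violations, so here the columns of $X$ are indexed by the bundles rather than by their current owners.

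\subsection{Key Idea: Controlling the Profiles}

Row $p_g$ of $WX$ records the weight from $g$ to each bundle, minus the average of these weights. Up to a change of coordinates, it is the \emph{profile vector} of \cite{YY26}. The strategy there names $n$ goods with nearly equal profiles, using the following fact.

\begin{lemma}[\cite{YY26}]\label{lem:closest}
Among $s\ge n$ points of norm at most $\Delta$ in an $(n-1)$-dimensional Euclidean space, some $n$ points have pairwise distances $O(\Delta s^{-\gamma})$.
\end{lemma}

\begin{proof}
Cut an enclosing cube of side $2\Delta$ into $\lfloor(s/n)^\gamma\rfloor^{n-1}\le s/n$ equal subcubes. One of them holds at least $n$ points.
\end{proof}

In \cite{YY26}, the radius $\Delta$ is of order $m$ on dense graphs. We gain by also keeping the profiles short. This is a second objective with its own profile vectors, and asking both to be close would double the dimension. Instead, we apply Lemma~\ref{lem:closest} to one linear combination of the two, with coefficients given by the errors accumulated so far.

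\subsection{The Algorithm}

The strategy takes a partition $\mathcal L$ of $M$ into nonempty groups $L_i$ whose sizes are multiples of $n$, and a number $\rho_i>0$ for each group. Let $R$ be the diagonal matrix with $R_{gg}=\rho_i$ for $g\in L_i$. We require
\begin{equation}\label{eq:dominate}
|y^{\top}Wy|\le y^{\top}Ry\qquad\text{for all }y\in\mathbb R^M.
\end{equation}
The strategy is given as \textsc{TwoProfiles} (Algorithm~\ref{alg:main}).

\begin{algorithm}
\caption{$\textsc{TwoProfiles}(W,\mathcal L,R)$}\label{alg:main}
\begin{algorithmic}[1]
\State $X\gets0$ and $z=(z_1,z_2)\gets(0,0)$
\For{each group $L_i$}
  \While{$L_i$ has $s>0$ unassigned goods}
    \State let $p_g$ and $q_g$ be the rows of $WX$ and $WR^{-1}WX$
    \State keep the $\max\{n,\lceil s/2\rceil\}$ unassigned goods of $L_i$ with the least $\|p_g\|^2+\|q_g\|^2$
    \State apply Lemma~\ref{lem:closest} to their points $z_1p_g+z_2q_g$, and name the resulting set $C$
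    \State the adversary assigns $C$; let $Y$, with rows $y_g$, be the change in $X$
    \State $\delta\gets\sum_{g\in C}(\langle p_g,y_g\rangle,\langle q_g,y_g\rangle)$
    \State $z\gets z+\delta$ and $X\gets X+Y$
  \EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:strategy}
Assume \eqref{eq:dominate}, and put
\[
H(s)=\sum_{j=1}^sj^{-1/2-\gamma},\qquad\Lambda=\sum_i\sqrt{\rho_i}\,H(|L_i|),\qquad\Gamma=\sum_{g,h\in M}\frac{W_{gh}^2}{R_{hh}}.
\]
Against every adversary, \textsc{TwoProfiles} ends with excess at most $O(\Lambda^2+\Gamma)$.
\end{lemma}

\begin{proof}
We measure the length of the profiles by $\Phi=\|R^{-1/2}WX\|^2=\sum_g\|p_g\|^2/R_{gg}$.

First, we show that $z$ controls both objectives. In a round, the nonzero rows of $Y$ are the $n$ vectors $e_j-\frac1n\mathbf 1$ in some order. So $\sum_{g\in C}y_g=0$, and $YY^{\top}$ equals $I-\frac1n\mathbf 1\mathbf 1^{\top}$ on $C\times C$ and vanishes elsewhere. Since $W$ is nonnegative with zero diagonal, $\langle Y,WY\rangle\le0$. Hence $\frac12\langle X,WX\rangle$ increases by at most $\langle WX,Y\rangle=\delta_1$. The increase in $\Phi$ is
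\[
2\delta_2+\tr(WR^{-1}W\,YY^{\top})\le2\delta_2+\sum_{g\in C}\sum_{h\in M}\frac{W_{gh}^2}{R_{hh}},
\]
because $WR^{-1}W$ is positive semidefinite. Each good is named once, so at all times
\begin{equation}\label{eq:control}
\tfrac12\langle X,WX\rangle\le z_1\qquad\text{and}\qquad\Phi\le2z_2+\Gamma.
\end{equation}

Next, we bound the growth of $\|z\|^2$ in one round. By \eqref{eq:dominate}, the symmetric matrix $R^{-1/2}WR^{-1/2}$ has operator norm at most $1$. Applying it to $R^{-1/2}WX$ gives $\sum_g\|q_g\|^2/R_{gg}\le\Phi$. Thus
\[
\sum_{g\in L_i}\bigl(\|p_g\|^2+\|q_g\|^2\bigr)\le2\rho_i\Phi.
\]
Let $s'=\max\{n,\lceil s/2\rceil\}$. Since $s\ge n$, we have $s-s'+1\ge s/n$. So every good kept in line 5 satisfies $\|p_g\|^2+\|q_g\|^2\le\tau^2$, where $\tau^2=2n\rho_i\Phi/s$. In particular, $\|\delta\|\le n\tau$.

The points in line 6 have norm at most $\|z\|\tau$. They are linear combinations of rows of $X$, so they lie in the $(n-1)$-dimensional space of vectors with sum $0$. By Lemma~\ref{lem:closest}, the points of $C$ have pairwise distances $O(\|z\|\tau s^{-\gamma})$. As $\sum_{g\in C}y_g=0$, we may subtract one of these points from all of them in the following sum, which gives
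\[
\langle z,\delta\rangle=\sum_{g\in C}\langle z_1p_g+z_2q_g,\,y_g\rangle=O(\|z\|\tau s^{-\gamma}).
\]
Therefore
\begin{equation}\label{eq:step}
\|z+\delta\|^2-\|z\|^2\le O\Bigl(\|z\|\sqrt{\rho_i\Phi}\,s^{-1/2-\gamma}+\frac{\rho_i\Phi}s\Bigr).
\end{equation}

Finally, let $Z$ be the largest value of $\|z\|$ during the play. By \eqref{eq:control} and Proposition~\ref{prop:quadratic}, the final excess is at most $Z$. If $Z\le\Gamma$, we are done. Otherwise $\Phi\le3Z$ at all times. Within one group, the values of $s$ are distinct and at most $|L_i|$. Also $1/s\le s^{-1/2-\gamma}$, and $\sum_i\rho_iH(|L_i|)\le\Lambda^2$ because $H\ge1$. Summing \eqref{eq:step} up to the time when $\|z\|=Z$, we obtain
\[
Z^2=O(Z^{3/2}\Lambda+Z\Lambda^2).
\]
It follows that $Z=O(\Lambda^2)$.
\end{proof}

It remains to choose the groups. As in \cite{YY26}, we treat general graphs by sorting the goods by degree and doubling the group sizes.

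\begin{theorem}\label{thm:upper}
Let $n\ge3$ be a constant that divides $m$. Every graph with $|E|\ge2$ satisfies
\[
\val(G)\le O\bigl(|E|^{1-1/(n-1)}\log^2|E|\bigr).
\]
If $n\ge4$, then also $\val(W)\le O(m^{2-2/(n-1)})$, including in the weighted version.
\end{theorem}

\begin{proof}
For the second bound, use a single group with $\rho=m$. Every row sum of $W$ is at most $m$, so \eqref{eq:dominate} holds, and $\Gamma\le m$. Since $\gamma<\frac12$, we have $H(m)=O(m^{1/2-\gamma})$. Hence $\Lambda^2+\Gamma=O(m^{2-2\gamma})$.

For the first bound, the player begins by naming isolated goods, $n$ at a time, as long as possible. We may therefore assume $m\le2|E|+n$. Number the goods $1,\dots,m$ by nonincreasing degree, so that $\deg(g)\le2|E|/g$. For each edge $\{g,h\}$, we have $2|y_gy_h|\le(g/h)^\gamma y_g^2+(h/g)^\gamma y_h^2$. The sum of $h^{-\gamma}$ over the neighbors $h$ of $g$ is at most $\sum_{j=1}^{\deg(g)}j^{-\gamma}\le2\deg(g)^{1-\gamma}$. Hence, for all $y\in\mathbb R^M$,
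\begin{equation}\label{eq:schur}
|y^{\top}Wy|\le\sum_g2g^\gamma\deg(g)^{1-\gamma}y_g^2\le\sum_g4|E|^{1-\gamma}g^{-(1-2\gamma)}y_g^2.
\end{equation}

If $n=3$, then $\gamma=\frac12$, and \eqref{eq:schur} allows a single group with $\rho=4\sqrt{|E|}$. Then $\Gamma=O(\sqrt{|E|})$ and $H(m)=O(\log|E|)$, so Lemma~\ref{lem:strategy} gives the claim.

If $n\ge4$, define for $i\ge0$
\[
L_i=\{g\in[m]:(2^i-1)n<g\le(2^{i+1}-1)n\},\qquad\rho_i=4|E|^{1-\gamma}\,2^{-i(1-2\gamma)},
\]
and keep the $O(\log|E|)$ nonempty groups. Every $g\in L_i$ has $g\ge2^i$, so \eqref{eq:schur} implies \eqref{eq:dominate}. For a nonempty group, $2^i\le m=O(|E|)$, and so $\rho_i=\Omega(|E|^\gamma)$. Thus $\Gamma=\sum_h\deg(h)/R_{hh}=O(|E|^{1-\gamma})$. Since $|L_i|\le2^in$, each group contributes
\[
\sqrt{\rho_i}\,H(|L_i|)=O\bigl(\sqrt{\rho_i}\,2^{i(1/2-\gamma)}\bigr)=O\bigl(|E|^{(1-\gamma)/2}\bigr)
\]
to $\Lambda$. So $\Lambda^2=O(|E|^{1-\gamma}\log^2|E|)$, and Lemma~\ref{lem:strategy} completes the proof.
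\end{proof}

Running \textsc{TwoProfiles} with the algorithm of \cite{BB18} gives an EF1 allocation whose excess obeys these bounds. If $n$ does not divide $m$, one first adds isolated goods of value $0$. Unlike in \cite{YY26}, we do not claim a linear running time.

\section{Conclusion}

For every constant $n\ge6$, Theorems~\ref{thm:game} and~\ref{thm:upper} show that the worst-case value of the game on $m$ goods is $\Theta(m^{2-2/(n-1)})$, and that the optimal exponent of $|E|$ is $1-1/(n-1)$. For picking procedures with full knowledge and $n\ge8$, the optimal exponent lies between $1-1/(n-3)$ and $1-1/(n-1)$. An algorithm that reaches $|E|/n$ for all $n$ must therefore use more than rankings, and must sometimes output an allocation that no picking procedure produces.

In the weighted version, the value $\Theta(m^{2-2/(n-1)})$ holds already for $n\ge4$. For simple graphs and $n\in\{4,5\}$, the rounding error in Lemma~\ref{lem:graph} is too large for our argument. For $n=3$, our only lower bound is Proposition~\ref{prop:cycle}.

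\begin{question}
What is the optimal exponent of the game on simple graphs for $n\in\{3,4,5\}$?
\end{question}

Finally, the lattice construction also applies to the problem with which \cite{YY26} closes.

\begin{description}
\item[\textbf{Problem.}] Every good carries $d$ scores in $[0,1]$, unrelated to the valuations. Find an EF1 allocation in which, for each of the $d$ scores, the totals of the bundles are close.
\end{description}

For constant $d\ge2$, the closest-points strategy keeps these totals within $O(m^{1-1/d})$ of each other \cite{YY26}. With enough agents, the method can do no better.

\begin{corollary}
Let $d\ge2$ and $n$ be constants, and let $n$ divide $m$. If $n\ge d+1$, there are scores for which the adversary can force two bundles to differ by $\Omega(m^{1-1/d})$ in some total. If $n\ge d+3$, there are scores and additive valuations for which every picking procedure produces such a difference.
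\end{corollary}

\begin{proof}
Give the lattice good $g$ the scores $g_1/\ell,\dots,g_d/\ell$, and let $s_i=\sum_{g\in A_i}g$. By Lemma~\ref{lem:adversary} or Lemma~\ref{lem:picking}, the linearity of $u$, and \eqref{eq:u},
\[
\frac mn\le D(\mathcal A)=\sum_iu_i(s_i)=\sum_iu_i(s_i-s_1)\le n2^n\max_i\|s_i-s_1\|_\infty.
\]
Dividing by $\ell\le m^{1/d}$ gives the claim.
\end{proof}

\end{document}
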